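# Short Convergence Proofs for a Filter Algorithm with Inexact Line Search

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of the global convergence theorem of Liu, Li, and Wu for their line-search filter algorithm. It applies to infinite runs with bounded iterates, under the bounds on directions, multipliers, and curvature used in the original analysis, and with every Armijo acceptance subject to the switching condition. The switching condition is shown to fail whenever the KKT residual is small, so the filter alone eventually forces convergence. Superlinear local convergence is also proved briefly, for iterates converging to a regular second-order sufficient solution with exact Hessians and a Lipschitz multiplier estimate. Two examples show that the curvature bound and the condition on Armijo acceptances cannot simply be omitted.

## 1. Introduction

Filter methods were introduced by Fletcher and Leyffer [1] to globalize nonlinear programming algorithms without a penalty parameter. Fletcher et al. [2] and Chin and Fletcher [3] proved that a sloping envelope drives the infeasibility of the filter entries to zero. Gonzaga et al. [4] and Karas et al. [5] analyzed filters independently of the step computation. Wächter and Biegler [6] developed the line-search theory, which combines a switching condition, a descent estimate, and bounds on acceptable step sizes. Xu and Shames [7] recently followed the same scheme for differential dynamic programming. Kiessling et al. [8] gave a short feasibility proof for funnel methods, with a separate argument for stationarity. Ulbrich [9] obtained superlinear convergence without second-order corrections. Filters containing a stationarity residual appear in Ulbrich et al. [10] and in Leyffer and Vanaret [11].

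Liu, Li, and Wu [12] proposed a line-search filter algorithm whose infeasibility measure $V$ includes the norm of the gradient of the Lagrangian. Their main global result [12, Theorem 3.8] states that $V$ and the search directions tend to zero. Its proof uses seven lemmas modeled largely on the theory of Wächter and Biegler. Their local result [12, Theorem 3.14] uses three more lemmas and two penalty functions, following [9].

In this paper, both theorems are proved directly. The key observation is that the directional derivative of the objective is $O(V)$. The switching condition therefore fails once $V$ is below a fixed threshold, and after a sufficiently late filter entry every iterate must enter the filter. The global proof needs no Taylor expansion, no descent estimate, and no analysis of the backtracking. It also shows that only finitely many iterations are of Armijo type. We have not found this argument in the literature. The standard ingredients are credited where they are used.

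The hypotheses are those used in the proofs of [12], but two of them need to be made explicit. First, the bounds [12, (3.1)] are presented there as consequences of the assumptions, although they do not follow from their wording. We include the ones we need among the assumptions. Second, a point returned by the restoration phase may bypass the filter only if the switching condition holds as well as the Armijo condition. If either requirement is simply omitted, the global theorem is false.

Section 2 describes the algorithm. Section 3 contains the global and local proofs, and Section 4 gives the two counterexamples.

## 2. The Line-Search Filter Approach

### 2.1. The Algorithm Mechanism

Consider the problem

$$
\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad c(x)=0, \tag{2.1}
$$

where $c:\mathbb R^n\to\mathbb R^m$. Let $A(x)$ be the $m\times n$ Jacobian of $c$, and let $L(x,\lambda)=f(x)+\lambda^Tc(x)$. Each iterate or trial point $x$ carries a multiplier estimate $\lambda$. Its infeasibility measure is

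$$
V=\|c(x)\|+\|\nabla_xL(x,\lambda)\|, \tag{2.2}
$$

where norms are Euclidean. Thus $V=0$ is the Karush-Kuhn-Tucker (KKT) condition. A subscript $k$ denotes evaluation at $(x_k,\lambda_k)$.

Given a symmetric matrix $W_k$, the search direction solves

$$
W_kd_k+A_k^T\lambda_k^+=-\nabla f_k,\qquad A_kd_k=-c_k. \tag{2.3}
$$

We write $s_k=-\nabla f_k^Td_k$. Fix constants $\beta,\gamma,\tau\in(0,1)$, $\eta\in(0,1/2)$, $\delta>0$, $e_2>1$, and $e_1\ge 2e_2$.

*Definition 2.1.* A point with values $(V,f)$ is *acceptable* to a set $\mathcal F$ of pairs, called the filter, if

$$
V\le\beta V'\quad\text{or}\quad f\le f'-\gamma V\qquad\text{for each }(V',f')\in\mathcal F. \tag{2.4}
$$

Deleting dominated pairs does not change this test, so we retain all pairs.

*Definition 2.2.* A point $x$ passes the *$f$ test* at iteration $k$, with step size $\alpha\in(0,1]$, if the switching condition

$$
s_k>0,\qquad \alpha s_k^{e_1}>\delta V_k^{e_2} \tag{2.5}
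$$

and the Armijo condition

$$
f(x)\le f_k-\eta\alpha s_k \tag{2.6}
$$

both hold.

### 2.2. The Algorithm

The following is Algorithm 2.3 of [12]. It uses a step size threshold $\alpha_k^{\min}$, defined in [12, (2.8)], of which we need only the property $\alpha_k^{\min}\le1-\beta$.

*Algorithm 2.3.*

*Step 1.* Choose $x_0$. Set $V^{\max}=\max\{10^4,1.2V_0\}$, $\mathcal F_0=\{(V^{\max},f_0)\}$, and $k=0$.

*Step 2.* If $V_k=0$, stop.

*Step 3.* Solve (2.3). If it has no solution, go to Step 5.

*Step 4.* Try $\alpha=1,\tau,\tau^2,\ldots$ while $\alpha\ge\alpha_k^{\min}$. Take as $x_{k+1}$ the first point $x_k+\alpha d_k$ that passes the $f$ test or is acceptable to $\mathcal F_k$, and go to Step 6. If there is none, go to Step 5.

*Step 5 (restoration).* By reducing $V$, seek a point $x_{k+1}$ at which (2.3) is solvable and which passes the $f$ test or is acceptable to $\mathcal F_k$. If none is found, stop with failure.

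*Step 6.* If $x_{k+1}$ passed the $f$ test, call iteration $k$ an *$f$ iteration* and set $\mathcal F_{k+1}=\mathcal F_k$. Otherwise set $\mathcal F_{k+1}=\mathcal F_k\cup\{(V_{k+1},f_{k+1})\}$. Increase $k$ and return to Step 2.

*Remark 2.4.* In (2.5), the power is applied to the positive number $s_k$, as in [12, (2.8)]. Rejected trial points leave $x_k$ unchanged, as in the backtracking described in [12, Section 2.1].

*Remark 2.5.* The restoration step of [12] mentions the Armijo condition without repeating the switching condition. The proof of [12, Theorem 3.8], however, treats only iterations that satisfy both conditions or augment the filter. Step 5 follows that proof; see also Example 4.2.

## 3. Convergence Analysis

As in [12], the limit statements concern an infinite run, so the algorithm neither stops at a KKT point nor fails in restoration. In particular, $V_k>0$ for all $k$. Statements about $d_k$, $s_k$, and $\lambda_k^+$ refer to the indices at which (2.3) is solvable.

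### 3.1. Global Convergence

*Assumption A1.* The iterates lie in a compact set $S$.

*Assumption A2.* The functions $f$ and $c$ are twice continuously differentiable near $S$.

*Assumption A3.* There are constants $M,m_W>0$ such that, for all $k$,

$$
\|d_k\|,\ \|\lambda_k\|,\ \|\lambda_k^+\|\le M,\qquad d_k^TW_kd_k\ge m_W\|d_k\|^2. \tag{3.1}
$$

These are the bounds [12, (3.1)], without the upper bound on the curvature. The multiplier bound covers both the estimate in $V$ and the multiplier of the linear system, to which it is applied in [12, (3.3)].

Under these assumptions, $\{f_k\}$ is bounded and $V_k\le\overline V$ for some constant $\overline V$. Since $A_kd_k=-c_k$, we have $\nabla f_k^Td_k=\nabla_xL_k^Td_k+\lambda_k^Tc_k$. This gives the basic estimate

$$
|s_k|\le MV_k. \tag{3.2}
$$

**Lemma 3.1.** *Under Assumptions A1–A3, there are constants $V_*,\sigma>0$ such that every $f$ iteration $k$ satisfies*

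$$
V_k>V_*,\qquad f_{k+1}\le f_k-\sigma. \tag{3.3}
$$

*Proof.* By (2.5), (3.2), and $\alpha\le1$,

$$
\delta V_k^{e_2}<\alpha s_k^{e_1}\le M^{e_1}V_k^{e_1}.
$$

As $e_1>e_2$, this gives $V_k>V_*:=(\delta M^{-e_1})^{1/(e_1-e_2)}$. Next, (2.6), (2.5), and $s_k\le M\overline V$ give

$$
f_k-f_{k+1}\ge\eta\alpha s_k>\frac{\eta\delta V_k^{e_2}}{s_k^{e_1-1}}\ge\frac{\eta\delta V_*^{e_2}}{(M\overline V)^{e_1-1}}=:\sigma. \qquad\square
$$

Bounding the decrease of $f$ by means of the switching condition is a device of [6]. What (3.2) adds is the threshold $V_*$.

Let $J$ be the set of indices $k\ge1$ for which $(V_k,f_k)$ was added to the filter. The next lemma is the standard envelope property [2, 3], proved here by compactness in the manner of [4, 5].

**Lemma 3.2.** *Under Assumptions A1–A3, if $J$ is infinite, then $V_k\to0$ as $k\to\infty$ in $J$.*

*Proof.* Otherwise, by boundedness, there are indices $k_1<k_2<\cdots$ in $J$ such that $(V_{k_i},f_{k_i})$ converges and $\lim_i V_{k_i}>0$. For large $i$, it follows that

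$$
V_{k_{i+1}}>\beta V_{k_i}\quad\text{and}\quad f_{k_{i+1}}>f_{k_i}-\gamma V_{k_{i+1}}.
$$

This contradicts (2.4), since $x_{k_{i+1}}$ was acceptable to a filter containing $(V_{k_i},f_{k_i})$. $\square$

We can now prove [12, Theorem 3.8], with a stronger conclusion.

**Theorem 3.3.** *For every infinite run of Algorithm 2.3 satisfying Assumptions A1–A3,*

$$
\lim_{k\to\infty}V_k=0,\qquad\lim_{k\to\infty}\|d_k\|=0. \tag{3.4}
$$

*The sequence $\{x_k\}$ has a limit point, and every limit point is a KKT point of (2.1). Moreover, there are only finitely many $f$ iterations.*

*Proof.* If $J$ were finite, all late iterations would be $f$ iterations, and Lemma 3.1 would give $f_k\to-\infty$. Hence $J$ is infinite. By Lemma 3.2, there is $K\in J$ such that $V_k<V_*$ for all $k\in J$ with $k\ge K$.

For any such $k$, Lemma 3.1 shows that iteration $k$ is not an $f$ iteration, so $k+1\in J$. By induction, $J$ contains every $k\ge K$. Thus the $f$ iterations are finite in number, and Lemma 3.2 gives $V_k\to0$ along the whole sequence.

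By (2.3), (3.1), and (3.2),

$$
m_W\|d_k\|^2\le d_k^TW_kd_k=s_k+c_k^T\lambda_k^+\le2MV_k\longrightarrow0. \tag{3.5}
$$

Finally, limit points exist because $S$ is compact. Given one, choose a subsequence converging to it along which $\lambda_k$ also converges. Passing to the limit in (2.2) gives the KKT conditions. $\square$

*Remark 3.4.* The theorem also holds if Assumption A3 is replaced by regularity conditions of the kind used in [6]: $W_k$ and $\lambda_k$ are bounded, $W_k$ is uniformly positive definite on $\ker A_k$, and $A_k$ has full row rank with smallest singular value bounded away from zero. The coefficient matrices of (2.3) then lie in a compact set of nonsingular matrices, and

$$
\begin{pmatrix}W_k&A_k^T\\A_k&0\end{pmatrix}
\begin{pmatrix}d_k\\\lambda_k^+-\lambda_k\end{pmatrix}
=-\begin{pmatrix}\nabla_xL_k\\c_k\end{pmatrix}. \tag{3.6}
$$

Hence $\|d_k\|=O(V_k)$. This supplies the bound on $d_k$ needed for (3.2), and it replaces (3.5).

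### 3.2. Local Convergence

*Assumption A4.* The iterates converge to a KKT point $\bar x$ with multiplier $\bar\lambda$. The matrix $A(\bar x)$ has full row rank, and $\nabla^2_{xx}L(\bar x,\bar\lambda)$ is positive definite on its null space.

*Assumption A5.* For $x_k$ near $\bar x$, $W_k=\nabla^2_{xx}L(x_k,\lambda_k)$. Near $\bar x$, the multiplier estimate is a Lipschitz function $\lambda(x)$ with $\lambda(\bar x)=\bar\lambda$.

The convention on $\lambda(x)$ is the one used in the proofs of [12, Lemma 3.11 and Theorem 3.14]. The least-squares multiplier satisfies it. We write $V(x)$ for (2.2) with $\lambda=\lambda(x)$.

The next lemma is the classical Newton estimate; see, for example, [13]. We include its proof.

**Lemma 3.5.** *Under Assumptions A1, A2, A4, and A5, we have $V_k\to0$, the system (2.3) is uniquely solvable for large $k$, and*

$$
\|x_k+d_k-\bar x\|=o(\|x_k-\bar x\|),\qquad V(x_k+d_k)=o(V_k). \tag{3.7}
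$$

*If the Hessians of $f$ and the $c_i$ are Lipschitz near $\bar x$, the first bound improves to $O(\|x_k-\bar x\|^2)$.*

*Proof.* Put $z=(x,\lambda)$, $\bar z=(\bar x,\bar\lambda)$, and $F(z)=(\nabla_xL(x,\lambda),c(x))$. Then $F$ is continuously differentiable near $\bar z$, and $F(\bar z)=0$.

The matrix $F'(\bar z)$ is nonsingular. Indeed, a vector $(p,q)$ in its kernel satisfies $A(\bar x)p=0$ and $p^T\nabla^2_{xx}L(\bar z)p=0$. Hence $p=0$, and then $A(\bar x)^Tq=0$ gives $q=0$.

Since $F(z)=F'(\bar z)(z-\bar z)+o(\|z-\bar z\|)$ and $\lambda(\cdot)$ is Lipschitz, there are $a,b>0$ with

$$
a\|x-\bar x\|\le V(x)\le b\|x-\bar x\|\qquad\text{for }x\text{ near }\bar x. \tag{3.8}
$$

In particular, $V_k\to0$.

Let $z_k=(x_k,\lambda_k)$, so that $\|z_k-\bar z\|=O(\|x_k-\bar x\|)$. For large $k$, the inverses $F'(z_k)^{-1}$ exist and are bounded. By (3.6), the point $z_k^+=(x_k+d_k,\lambda_k^+)$ is the Newton iterate for $F$ from $z_k$. Therefore

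$$
z_k^+-\bar z=F'(z_k)^{-1}\int_0^1\bigl[F'(z_k)-F'(\bar z+t(z_k-\bar z))\bigr](z_k-\bar z)\,dt.
$$

The right side is $o(\|x_k-\bar x\|)$ by continuity of $F'$, and it is $O(\|x_k-\bar x\|^2)$ when the Hessians are Lipschitz. The second bound in (3.7) follows from the first and (3.8). $\square$

The following theorem is [12, Theorem 3.14], without Assumption A3.

**Theorem 3.6.** *For every infinite run of Algorithm 2.3 satisfying Assumptions A1, A2, A4, and A5, we have $x_{k+1}=x_k+d_k$ for all large $k$, and $x_k\to\bar x$ $q$-superlinearly. The convergence is $q$-quadratic if the Hessians of $f$ and the $c_i$ are Lipschitz near $\bar x$.*

*Proof.* By Lemma 3.5, there is $k_0$ such that $d_k$ exists and $V(x_k+d_k)\le\beta V_k$ for all $k\ge k_0$. Call $k$ a *record* if $V_k\le V_j$ for all $j\le k$. Since $V_k>0$ and $V_k\to0$, there is a record $K\ge k_0$.

Let $k\ge k_0$ be a record. Every pair $(V',f')\in\mathcal F_k$ has $V'\ge V_k$, including the initial pair, because $V^{\max}\ge V_0$. Hence $V(x_k+d_k)\le\beta V'$ for all these pairs, and $x_k+d_k$ is acceptable. As $\alpha_k^{\min}<1$, Step 4 tries $\alpha=1$ and accepts it. Then $V_{k+1}\le\beta V_k$, so $k+1$ is also a record.

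By induction, the full step is taken for all $k\ge K$. Lemma 3.5 gives the rates. $\square$

Starting from a nearly best iterate is also the idea behind [12, Lemma 3.12], which follows [9] and measures distance to $\bar x$. Taking records of $V$ itself removes the need for penalty functions and for any Armijo estimate.

## 4. Two Examples

In [12], Assumption A3 is worded as requiring bounded multipliers and bounded matrices $W_k$ that are positive definite on $\ker A_k$. The first example shows that this wording alone does not imply (3.4).

*Example 4.1.* Write $x=(u,v,w)$, and take

$$
f=\tfrac12w^2,\qquad c=\bigl(u^2,\ u(v^2+7)\bigr)^T,\qquad\lambda\equiv0,\qquad W_k=\operatorname{diag}(0,0,1).
$$

Let $\beta\ge1/2$ and $x_0=(1,1,0)$. At a point $(u,v,0)$ with $u>0$ and $v=\pm1$,

$$
A=\begin{pmatrix}2u&0&0\\8&2uv&0\end{pmatrix},\qquad V=u\sqrt{u^2+64}.
$$

The null space of $A$ is the $w$-axis, on which $W_k$ is positive definite. The unique solution of (2.3) is $d=(-u/2,-2v,0)$ with $\lambda^+=0$.

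The full step at least halves $V$, so by induction it is always acceptable. Thus $x_k=(2^{-k},(-1)^k,0)$. The iterates, multipliers, and matrices are bounded, yet $\|d_k\|\ge2$ for all $k$. The only part of (3.1) that fails is the curvature bound.

The second example shows that the global theorem fails if restoration may end on the Armijo condition alone.

*Example 4.2.* Take $n=m=1$, $f\equiv0$, $c(x)=x^2+1$, $\lambda\equiv0$, $W_k=1$, $\beta=1/2$, and $x_0=2$. Here $s_k=0$, so the switching condition never holds and $\alpha_k^{\min}=1-\beta$ in [12, (2.8)].

The first step gives $x_1=3/4$ and adds $(25/16,0)$ to the filter. No point is acceptable afterward, because $V\ge1>25/32$ and $f$ is constant. Every later iteration therefore calls the restoration phase.

Let that phase return $x_{k+1}=(x_k+1/2)/2$. This reduces $V$, keeps (2.3) solvable, and satisfies (2.6), which reads $0\le0$. All iterates lie in $[1/2,2]$, and Assumptions A1–A3 hold. Nevertheless, $V_k\to5/4$, and the problem has no KKT point.
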